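\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Lion and Man Game in Compact Spaces:\\ a One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lion pursues Man in a compact geodesic space with the betweenness property, and neither is faster than the other. Yufereva's theorem says that simple pursuit with time step $\eps$ brings Lion to a distance less than $\eps$ from Man. We prove it by choosing one extremal triple of points and examining one step of the game. The proof has no induction, no limits of curves and no error estimates. It does not require geodesics to be unique, and it retains the strict inequality with the capture radius equal to the step.
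\end{abstract}

\section{Introduction}

This note concerns Rado's lion-and-man game, in which a pursuer and an evader have the same top speed. By Besicovitch's argument \cite{littlewood}, Man can avoid exact capture even in a Euclidean disk. One therefore asks whether Lion can come within any prescribed positive distance. The obvious strategy to try is simple pursuit: at regular intervals Lion notes where Man is and runs towards that point.

Alexander, Bishop and Ghrist \cite{abg} studied simple pursuit in CAT(0)-spaces, and Bramson, Burdzy and Kendall \cite{bbk} connected its failure with infinite local geodesics. Yufereva \cite{yufereva} showed that it succeeds in every compact geodesic space with the betweenness property. Her proof finds almost closed pieces of a play with a common length, takes their limit by the Arzel\`a--Ascoli theorem, and shows by induction that the limit is a geodesic.

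The shortest earlier argument known to us, and the closest to ours, is due to L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite[Theorem 4.2]{lnp}. They show that the distance between the players decreases to a limit. Then they construct, by induction, nested subsequences of positions whose limits $(l_n,m_n)$ have $l_n$ between $l_0$ and $m_n$, continuing until $d(l_0,l_n)$ exceeds the diameter. Their theorem is stated for uniquely geodesic spaces. Kohlenbach, L\'opez-Acedo and Nicolae \cite{kln} removed this restriction and obtained a rate of convergence by carrying error terms through the induction. Both results give capture with any radius larger than the step. This suffices for a winning strategy (Theorem~\ref{thm} below), but it leaves out the case of a radius equal to the step, which Yufereva's statement includes (Proposition~\ref{prop}).

We keep the geometric idea of \cite{lnp}: if Lion lies between a point $P$ and Man, and a step brings him no closer to Man, then betweenness preserves this alignment. Such an alignment already underlies the classical radial strategy \cite{littlewood,sgall}, and the triangle inequality \eqref{chain} comes from \cite{abg}. Our change is to let $P$ vary and to apply the extremal principle. We take the players as close together as possible, and then $P$ as far behind Lion as possible. The very next step contradicts this choice. The monotonicity argument, the induction, the nested subsequences and the comparison with the diameter all become unnecessary. A short additional look at the middle of that step settles the case of equal radius and step. Unlike \cite{kln}, we obtain no bound on the capture time.

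Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:segments} fixes the geometric terms. Section~\ref{sec:statement} describes the game and states the results. The proof is in Section~\ref{sec:proof}; it uses no result from the papers above.

\section{Simple Examples}
\label{sec:examples}

In these examples both top speeds are $1$. Lion takes aim at the moments $0,\eps,2\eps,\ldots$ and wants to make the distance less than $\eps$.

\paragraph{Example 1}
On the real line Man keeps his initial lead by running away from Lion. So compactness cannot simply be dropped.

\paragraph{Example 2}
On a circle of length $8\eps$ with the arc metric, let Man start $2\eps$ ahead and run forward at full speed. Lion stays $2\eps$ behind forever. So compactness alone is not enough.

\paragraph{Example 3}
On the segment $[0,\eps]$, let the players start at opposite ends, and let Man run from end to end at full speed. They exchange places at every step, so their distance is exactly $\eps$ whenever Lion takes aim. Nevertheless they meet in the middle of each step. So a proof of the strict inequality has to look at intermediate moments, as ours does in Subsection~\ref{sec:half}.

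\section{Geodesic Segments and Betweenness}
\label{sec:segments}

Let $(K,d)$ be a metric space.
\begin{itemize}
\item A \emph{geodesic path} from $A$ to $B$ is a distance-preserving map $\gamma\colon[0,d(A,B)]\to K$ that starts at $A$ and ends at $B$. Its image is a \emph{geodesic segment}.
\item The space is \emph{geodesic} if such a path exists for all $A,B\in K$.
\item We write $[A,B,C]$, and say that $B$ \emph{lies between} $A$ and $C$, if $d(A,B)+d(B,C)=d(A,C)$. The points are allowed to coincide.
\end{itemize}

\begin{definition}
The space has the \emph{betweenness property} if, for pairwise distinct $A,B,C,D\in K$,
\begin{equation}
\label{bw}
[A,B,C]\ \text{and}\ [B,C,D]\quad\Longrightarrow\quad [A,B,D]\ \text{and}\ [A,C,D].
\end{equation}
\end{definition}

\begin{remark}
\label{rem:distinct}
In such a space \eqref{bw} holds whenever $B\ne C$.
\end{remark}

\begin{proof}
If $A=B$ or $C=D$, each conclusion is trivial or is one of the hypotheses. Under those hypotheses, each of $A=C$, $B=D$ and $A=D$ forces $d(B,C)=0$; in the last case, add the two equalities.
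\end{proof}

\begin{remark}
\label{rem:inner}
In any metric space, $[P,A,B]$ and $[A,X,B]$ imply $[P,X,B]$ and $[P,A,X]$.
\end{remark}

\begin{proof}
Equality must hold throughout
\[
d(P,B)\le d(P,X)+d(X,B)\le d(P,A)+d(A,X)+d(X,B)=d(P,B).\qedhere
\]
\end{proof}

\section{General Statement}
\label{sec:statement}

The setting and the statements of this section are those of \cite{yufereva}.

\subsection{Dynamics}

The trajectories of Lion and Man are $1$-Lipschitz maps $L,M\colon[0,\infty)\to K$. A positive capture radius is fixed before the game, and capture occurs when $d(L(t),M(t))$ is less than this radius. We say that Lion has a \emph{winning strategy} if, for each radius, he can force capture from all initial positions and against every trajectory of Man.

\subsection{Description of the Lion's Strategy}

\begin{definition}
\label{def:pursuit}
Let $\eps>0$ and $\Delta=\{0,\eps,2\eps,\ldots\}$. A pair of trajectories $\zeta=(L,M)$ is an \emph{$\eps$-simple-pursuit curve} if
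\[
d\bigl(L(t),L(t+\eps)\bigr)=\eps\quad\text{and}\quad[L(t),L(t+\eps),M(t)]
\]
for every $t\in\Delta$ with $d(L(t),M(t))\ge\eps$.
\end{definition}

In a geodesic space Lion can always produce such a curve. Before the game he selects a geodesic path $\gamma_{A,B}$ from $A$ to $B$ for each pair $(A,B)$. He then moves by the rule
\[
L(t+s)=\gamma_{L(t),M(t)}\bigl(\min\{s,\,d(L(t),M(t))\}\bigr),
\qquad t\in\Delta,\quad 0\le s\le\eps.
\]
This strategy is non-anticipative and discrete-time: the motion on $[t,t+\eps]$ depends only on the positions at the moment $t\in\Delta$.

\subsection{Main Results}

\begin{proposition}
\label{prop}
Let $(K,d)$ be a compact metric space with the betweenness property, and let $\zeta=(L,M)$ be an $\eps$-simple-pursuit curve. Then $d(L(T),M(T))<\eps$ for some $T>0$.
\end{proposition}

Applying this to the strategy above, with $\eps$ equal to the capture radius, gives the main theorem.

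\begin{theorem}[Yufereva]
\label{thm}
If $K$ is compact, geodesic and has the betweenness property, then simple pursuit is a winning non-anticipative discrete-time strategy for Lion.
\end{theorem}

Call a metric \emph{convex} if $t\mapsto d(P,\gamma(t))$ is convex for every point $P$ and every geodesic path $\gamma$. The betweenness property holds in Busemann convex spaces, including CAT(0)-spaces \cite[Proposition 8.2.4]{papadopoulos}. It also holds in geodesic Ptolemy spaces and in geodesic spaces with a convex metric \cite[Propositions 3.3 and 3.4]{nicolae}.

\begin{corollary}
Simple pursuit wins in every compact geodesic space that is Busemann convex, is Ptolemy, or has a convex metric.
\end{corollary}

\section{Proof of Proposition \ref{prop}}
\label{sec:proof}

Assume that $d(L(t),M(t))\ge\eps$ for all $t>0$, and hence, by continuity, for $t=0$ too.

\subsection{Extremal Triple}

Let $S$ be the closure of $\{\zeta(t):t\in\Delta\}$ in $K^2$. Call a triple $(P,A,B)\in K^3$ \emph{aligned} if $(A,B)\in S$ and $[P,A,B]$. The aligned triples form a compact set, which contains $(A,A,B)$ for every $(A,B)\in S$. So we may
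\begin{quote}
\emph{choose an aligned triple $(P,A,B)$ with $d(A,B)$ least and, subject to this, with $d(P,A)$ greatest.}
\end{quote}

\subsection{One Step}
\label{sec:step}

Take moments $t_k\in\Delta$, not necessarily distinct, with $\zeta(t_k)\to(A,B)$. By compactness we may assume that $\zeta(t_k+\eps)$ converges to some $(A',B')\in S$. Definition~\ref{def:pursuit} gives, in the limit,
\[
d(A,A')=\eps,\qquad [A,A',B],\qquad d(B,B')\le\eps.
\]
Since $d(A,B)$ is least,
\begin{equation}
\label{chain}
d(A,B)\le d(A',B')\le d(A',B)+d(B,B')\le d(A',B)+\eps=d(A,B).
\end{equation}
Hence $d(A',B')=d(A,B)$ and $[A',B,B']$. By Remark~\ref{rem:inner} we also have $[P,A',B]$ and $d(P,A')=d(P,A)+\eps$. It is therefore enough to show $[P,A',B']$, for then $(P,A',B')$ is an aligned triple contradicting our choice.

If $A'\ne B$, this is just \eqref{bw} applied to $[P,A',B]$ and $[A',B,B']$, as Remark~\ref{rem:distinct} allows.

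\subsection{The Borderline Case}
\label{sec:half}

Let $A'=B$. Then $d(A,B)=\eps$, and $d(B,B')=\eps$ by \eqref{chain}. We may assume that $\zeta(t_k+\eps/2)$ converges to some $(X,Y)$. Since $L$ and $M$ are $1$-Lipschitz, $X$ is a midpoint of $A$ and $B$, and $Y$ is a midpoint of $B$ and $B'$. In particular $d(X,B)=d(B,Y)=\eps/2>0$. There is no capture, so $d(X,Y)\ge\eps$, which gives $[X,B,Y]$. Remark~\ref{rem:inner} gives $[P,X,B]$. Now \eqref{bw} and Remark~\ref{rem:distinct} yield
\begin{align*}
[P,X,B]\ \text{and}\ [X,B,Y]\quad&\Longrightarrow\quad[P,B,Y],\\
[P,B,Y]\ \text{and}\ [B,Y,B']\quad&\Longrightarrow\quad[P,B,B'].
\end{align*}
As $B=A'$, this is the required relation $[P,A',B']$. \qed

\begin{remark}
Theorem~\ref{thm} by itself does not need Subsection~\ref{sec:half}. If Lion chooses a step $\eps$ smaller than the capture radius and Man escapes, then $d(A,B)>\eps=d(A,A')$. Thus $A'\ne B$, and the proof ends with Subsection~\ref{sec:step}.
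\end{remark}

\begin{thebibliography}{9}

\bibitem{abg}
Alexander S, Bishop R, Ghrist R (2010) Total curvature and simple pursuit on domains of curvature bounded above. Geometriae Dedicata 149:275--290

\bibitem{bbk}
Bramson M, Burdzy K, Kendall WS (2014) Rubber bands, pursuit games and shy couplings. Proceedings of the London Mathematical Society. arXiv:1207.0597

\bibitem{kln}
Kohlenbach U, L\'opez-Acedo G, Nicolae A (2021) A uniform betweenness property in metric spaces and its role in the quantitative analysis of the ``Lion-Man'' game. Pacific Journal of Mathematics 310(1):181--212. arXiv:1806.04496

\bibitem{littlewood}
Littlewood JE (1953) A mathematician's miscellany. Methuen, London

\bibitem{lnp}
L\'opez-Acedo G, Nicolae A, Pi\k{a}tek B (2019) ``Lion-Man'' and the fixed point property. Geometriae Dedicata. arXiv:1712.04005

\bibitem{nicolae}
Nicolae A (2013) Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces. Nonlinear Analysis 87:102--115

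\bibitem{papadopoulos}
Papadopoulos A (2005) Metric spaces, convexity and nonpositive curvature. European Mathematical Society, Z\"urich

\bibitem{sgall}
Sgall J (2001) Solution of David Gale's lion and man problem. Theoretical Computer Science 259:663--670

\bibitem{yufereva}
Yufereva O (2019) Lion and Man game in compact spaces. Dynamic Games and Applications 9:281--292. arXiv:1609.01897

\end{thebibliography}

\end{document}
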